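\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[Control of 4NLS by damping alone]{Rapid stabilization and exact control of the biharmonic Schr\"odinger equation by damping alone}
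\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cubic fourth order Schr\"odinger equation on the circle with a damping term $ia^2u$. The real coefficient $a(x,t)$ vanishes outside an arbitrary nonempty open set $\omega$, may be large, and is the only control. If $\omega$ is not dense, coefficients independent of time cannot exceed a decay rate determined by $\omega$. We show that smooth time-periodic coefficients achieve every exponential rate, uniformly on bounded subsets of $L^2$. We also show that bounded coefficients steer any $u_0\in L^2$ exactly to any $u_1\in L^2$ with $0<\|u_1\|<\|u_0\|$, in a sufficiently large time which is uniform on bounded sets. These results hold for both signs of the nonlinearity. For the linear equation, the damped propagators at a fixed large time are strongly dense in the set of all contractions of $L^2$. The proofs use rapidly oscillating dampings to store mass at high frequencies and to recover it later.
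\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
The biharmonic, or fourth order, cubic Schr\"odinger equation (4NLS)
\begin{equation}\label{4nls}
i\partial_tu+\partial_x^2u-\partial_x^4u=\lambda|u|^2u,\qquad\lambda\in\R,
\end{equation}
goes back to the work of Karpman and Shagalov \cite{Karpman,KarSha} on laser beams in Kerr media. Its control theory on the circle $\T=\R/2\pi\Z$ was started by Capistrano-Filho and Cavalcante \cite{CC}. They use two devices, both located in an arbitrary nonempty open set $\omega\subset\T$. The first is an absorbing term $ia^2(x)u$, which makes $L^2$ solutions decay at some exponential rate. The second is a complex force, which joins any two $L^2$ states in large time. This article asks how much the first device can do without the second.

\subsection{Setting of the problem}
The Cauchy theory of \cite[Section 3]{CC} already allows the absorption to be switched on and off. We let it depend freely on space and time, and consider
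\begin{equation}\label{damped}
\begin{cases}
i\partial_tu+\partial_x^2u-\partial_x^4u+ia^2(x,t)u=\lambda|u|^2u,&x\in\T,\ t>0,\\
u(x,0)=u_0(x),&x\in\T.
\end{cases}
\end{equation}
By a \emph{damping} we mean a bounded measurable real function $a$ which vanishes for $x\notin\omega$. Writing $\|\cdot\|$ for the norm of $L^2(\T)$, we have
\begin{equation}\label{mass}
\|u(t)\|^2=\|u_0\|^2-2\int_0^t\|au(s)\|^2\,ds .
\end{equation}
The term $ia^2u$ acts pointwise, and by itself it can only decrease $|u|$ and leaves the phase unchanged. We consider two questions.

\vglue0.2cm
\noindent\textbf{Rapid stabilization problem:} For which $\gamma>0$ is there a damping such that
\begin{equation}\label{decay}
\|u(t)\|\le Ce^{-\gamma t}\|u_0\|\qquad\text{for all }t\ge0\text{ and }\|u_0\|\le R\ ?
\end{equation}

\noindent\textbf{Control by damping problem:} Which states can be reached from $u_0$ by choosing the damping? Is there an obstruction besides \eqref{mass}?
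\vglue0.2cm

\subsection{Previous results}
Stabilization of nonlinear Schr\"odinger equations by a localized damping was developed by Dehman, G\'erard and Lebeau \cite{DGL} and by Laurent \cite{Laurent}. Le Balc'h and Martin \cite{LM} obtained uniform decay in the energy space for the defocusing cubic equation on tori. The fourth order equation is treated in \cite{CC} and, on compact manifolds, by Song, Zheng and Zhou \cite{SZZ}. In these works the damping is independent of time and the decay rate is not prescribed.

Prescribed rates are usually obtained with nonlocal feedback operators, which need not be dissipative. See Slemrod \cite{Slemrod} and Komornik \cite{Komornik} for linear systems, and Laurent, Rosier and Zhang \cite{LRZ} for large solutions of the KdV equation. The closest precedent for our first question is due to Ghisi, Gobbino and Haraux \cite{GGH}. They showed that a pulsating friction gives arbitrary decay rates for linear equations $u''+2\delta(t)u'+Au=0$. Their friction acts on the whole domain.

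Exact controllability of large states usually relies on a force with no sign constraint. The strongest result that we know on the circle is the small-time theorem of Niu and Xiang \cite{NX} for the second order cubic equation, in which the force injects auxiliary high frequency waves. Multiplicative controls have mostly been taken to be real potentials, which conserve the mass. We mention the local exact results of Beauchard and Laurent \cite{BL}, the approximation of unitary operators by Boscain, Caponigro, Chambrion and Sigalotti \cite{BCCS}, and the recent global results of Nersesyan \cite{Nersesyan} and of Buffe, Duca and Robert \cite{BDR}. These exact results concern states more regular than $L^2$. We know of no earlier answer to either of our questions for a Schr\"odinger equation with localized nonnegative damping, even in the linear case.

\subsection{Notations and main results}
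The circle carries the normalized Lebesgue measure, and the scalar product $\langle\cdot,\cdot\rangle$ is linear in its first argument. We regard $L^2(\omega)$ as a subspace of $L^2=L^2(\T)$. Set
\[
H=\partial_x^4-\partial_x^2,\qquad He^{ikx}=p(k)e^{ikx},\qquad p(k)=k^4+k^2 .
\]
We write $S_t$ for the flow of \eqref{4nls} on $L^2$, and $U_a(t)$ for the solution operator of \eqref{damped} with $\lambda=0$. Throughout, $\omega$ is a nonempty open subset of $\T$.

The first result says that static dampings have a speed limit and that periodic ones do not.

\begin{theorem}\label{thm:stab}
\emph{(i)} If $\overline\omega\ne\T$, there is $\gamma_*<\infty$, depending only on $\omega$, with the following property. If a damping independent of $t$ gives \eqref{decay} for some $\lambda\in\R$ and $R,C>0$, then $\gamma\le\gamma_*$.

\emph{(ii)} There is $T_\sharp>0$, depending only on $\omega$, such that for every $\gamma>0$ one can find a smooth $T_\sharp$-periodic damping with the following property. For all $\lambda\in\R$ and $R>0$, estimate \eqref{decay} holds with some $C>0$.
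\end{theorem}

The second result determines the reachable set in large time.

\begin{theorem}\label{thm:exact}
Let $\lambda\in\R$ and $R>0$. There is $T_0=T_0(\omega,\lambda,R)$ such that, if $T\ge T_0$ and $u_0,u_1\in L^2(\T)$ satisfy
\[
0<\|u_1\|<\|u_0\|\le R,
\]
then for some real $a\in L^\infty(\omega\times(0,T))$ the solution of \eqref{damped} satisfies $u(T)=u_1$. The only other state reachable from $u_0$ at time $T$ is $S_Tu_0$.
\end{theorem}

For the linear equation, one damping can act in a prescribed way on many data at once.

\begin{theorem}\label{thm:lin}
There is $T_*=T_*(\omega)$ such that the following holds for $T\ge T_*$. Every linear operator $G$ on $L^2(\T)$ with $\|G\|\le1$ is the strong limit of a sequence $U_{a_k}(T)$, with real $a_k\in C_0^\infty(\omega\times(0,T))$. If $G$ is compact, the sequence can be chosen to converge in operator norm.
\end{theorem}

\begin{remark}
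If $\lambda=0$ and $\overline\omega\neq\T$, these times cannot be arbitrarily small. Take $u_0\in C_0^\infty(\T\setminus\overline\omega)$ of norm one. For every damping, $|\frac{d}{dt}\langle u,u_0\rangle|\le\|Hu_0\|$, so that $\|u(T)\|\ge1-T\|Hu_0\|$. Note also that our proofs give no upper bound on the size of $a$.
\end{remark}

The proofs rest on one construction. We let $a^2=A(x,\phi_1,\dots,\phi_N)$, where the $e^{i\phi_j}$ are free waves of very high frequency. A function $u+\sum z_je^{i\phi_j}$ then undergoes the averaged dissipation
\[
\iint A(x,\theta)\Big|u(x)+\sum_jz_je^{i\theta_j}\Big|^2d\theta\,dx .
\]
If $A$ concentrates near a few graphs over $\omega$, this quantity almost vanishes when the waves cancel $u$ on those graphs. We show that such states can be made to form nearly any finite dimensional subspace. A strong pulse of damping then acts as a projection, and a slowly turning sequence of projections moves states with almost no loss. In this way the high frequencies become a reservoir, and damping imitates any force along whose trajectory the mass stays below its initial value. A local result of finite codimension and Brouwer's theorem make the control exact.

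Several ideas come from elsewhere. Transport by successive projections is the form of the Zeno effect studied by Aharonov and Vardi \cite{AV}. Burgarth and Giovannetti \cite{BG} control finite quantum systems through a locally coupled memory. Averaging over several phases is standard in geometric optics, see \cite{CDS}. The use of degree arguments to gain exactness in finitely many directions follows Agrachev and Sarychev \cite{AS}.

Section \ref{sec:lin} contains the linear estimates. Section \ref{sec:traj} builds forced trajectories of bounded mass from the results of \cite{CC}, and Section \ref{sec:loc} proves the local result. Oscillating dampings are studied in Section \ref{sec:osc}. Theorems \ref{thm:exact} and \ref{thm:lin} are proved in Section \ref{sec:glob}, and Theorem \ref{thm:stab} in Section \ref{sec:stab}.

\section{Linear estimates and well-posedness}\label{sec:lin}

\subsection{Strichartz and stability estimates}
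Let $Y_T$ be the space of measurable maps $v:[0,T]\to L^2$ with
\[
\|v\|_{Y_T}=\sup_{0\le t\le T}\|v(t)\|+\|v\|_{L^4(\T\times(0,T))}<\infty,
\]
and put $\D f(t)=-i\int_0^te^{-i(t-s)H}f(s)\,ds$. The Bourgain space $X_{5/16,0}$ of $H$ embeds in $L^4$, see \cite[Lemma 2.1]{CC} and \cite{OT}. Applied to a free solution cut off in time, this gives
\begin{equation}\label{L4}
\|e^{-itH}v\|_{L^4(\T\times I)}\le C|I|^{3/16}\|v\|,\qquad|I|\le1 .
\end{equation}
Duality, Minkowski's inequality and the Christ--Kiselev lemma \cite{CK} then yield
\begin{equation}\label{duh}
\|e^{-itH}v\|_{Y_T}\le C_T\|v\|,\qquad
\|\D f\|_{Y_T}\le C_T\min\big(\|f\|_{L^{4/3}_{x,t}},\|f\|_{L^1_tL^2_x}\big).
\end{equation}

\begin{lemma}\label{lem:stab}
Given $T$, $M$ and $\lambda$, there are $C,\delta>0$ with the following properties.

\emph{(i)} If $V,V'$ have norm at most $M$ in $L^2_{x,t}+L^1_tL^\infty_x$ and $r\in Y_T$, the equation $v=r+\D(Vv+V'\bar v)$ has a unique solution in $Y_T$, and $\|v\|_{Y_T}\le C\|r\|_{Y_T}$.

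\emph{(ii)} Suppose that $\|v\|_{Y_T}\le M$, $\|\alpha\|_{L^1_tL^\infty_x}\le M$ and
\begin{equation}\label{inteq}
v=r+\D(\lambda|v|^2v-i\alpha v).
\end{equation}
If $v'\in Y_T$ solves \eqref{inteq} with $r'$ in place of $r$, and $\|r'-r\|_{Y_T}\le\delta$, then $\|v'-v\|_{Y_T}\le C\|r'-r\|_{Y_T}$.
\end{lemma}

\begin{proof}
For (i), divide $[0,T]$ into intervals on which the norms of $V,V'$ are small, and solve successively by \eqref{duh} and H\"older's inequality. The number of intervals depends only on $T$ and $M$.

For (ii), the equation for $e=v'-v$ is
\[
e=r'-r+\D\big((2\lambda|v|^2-i\alpha)e+\lambda v^2\bar e\big)+\lambda\D\big(\bar ve^2+2v|e|^2+|e|^2e\big).
\]
By (i) and the contraction principle, it has a solution of norm at most $C\|r'-r\|_{Y_T}$. There is no other solution in $Y_T$, since the difference of two solutions satisfies an equation as in (i) with $r=0$.
\end{proof}

Let $\alpha\in L^\infty_{x,t}$ be real and $g\in L^1_tL^2_x$. As in \cite[Theorem 3.1]{CC}, a local contraction argument and the mass identity show that
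\begin{equation}\label{general}
i\partial_tu=Hu+\lambda|u|^2u-i\alpha u+g
\end{equation}
has a unique solution in $Y_T\cap C([0,T];L^2)$ with a given value at $t=0$, or at $t=T$. Its norm is bounded when the datum, $\alpha$ and $g$ are bounded. By Lemma \ref{lem:stab}(i) and the implicit function theorem, it is a $C^1$ function of these three objects, in the sense of real Banach spaces.

\subsection{Auxiliary lemmas}
Let $\be_j$ denote the $j$th coordinate vector. For an integer $n\ge2$ we define the phases
\begin{equation}\label{phases}
\phi_j(x,t)=n^jx-p(n^j)t,\qquad\phi=(\phi_1,\dots,\phi_N).
\end{equation}
Each $e^{i\phi_j}$ solves $i\partial_tv=Hv$.

\begin{lemma}\label{lem:osc}
Let $\nu\in\Z^N\setminus\{0\}$ and $c\in L^{4/3}(\T\times(0,T))$. If $\nu$ is one of the $\be_j$, assume that $\int_\T c\,dx=0$ for almost every $t$. Then $\D(ce^{i\nu\cdot\phi})\to0$ in $Y_T$ as $n\to\infty$, uniformly on compact sets of such $c$.
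\end{lemma}

\begin{proof}
By \eqref{duh} and density, it suffices to take $c=e^{i(kx+\tau t)}$, with $k\neq0$ if $\nu$ is a coordinate vector. Then $|\D(ce^{i\nu\cdot\phi})|\le2/|q(n)+\tau|$, where
\[
q(n)=p\Big(k+\sum_j\nu_jn^j\Big)-\sum_j\nu_jp(n^j).
\]
We check that this polynomial is not constant. Let $j$ be the largest index with $\nu_j\ne0$. If $\nu_j\ne1$, the leading term is $(\nu_j^4-\nu_j)n^{4j}$. If $\nu_j=1$ and $l<j$ is the next index with $\nu_l\neq0$, it is $4\nu_ln^{3j+l}$. If $\nu=\be_j$, it is $4kn^{3j}$.
\end{proof}

\begin{lemma}\label{lem:high}
Let $\|y_n\|=1$, $y_n\rightharpoonup0$ in $L^2$, and $\varphi_n=e^{-itH}y_n$.

\emph{(i)} We have $|\varphi_n|^2\rightharpoonup1$ and $\varphi_n^2\rightharpoonup0$ in $L^2(\T\times(0,T))$.

\emph{(ii)} Let $V,V'\in L^2_{x,t}$, and let $\psi_n$ solve $i\partial_t\psi=H\psi+V\psi+V'\bar\psi$ with $\psi(0)=y_n$. Then
\[
\|\psi_n-\mu\varphi_n\|_{Y_T}\to0,\qquad\text{where }\mu(t)=\exp\Big(-i\int_0^t\!\int_\T V\,dx\,ds\Big).
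\]
\end{lemma}

\begin{proof}
We claim that, for $c\in L^2_{x,t}$, the following limits hold in $Y_T$:
\begin{equation}\label{claim}
\D(c\bar\varphi_n)\to0,\qquad\text{and}\qquad\D(c\varphi_n)\to0\ \text{ if }\int_\T c\,dx\equiv0 .
\end{equation}
By \eqref{duh}, we may assume that $c=e^{i(mx+\tau t)}$ and that the spectrum of $y_n$ lies in $\{|k|\ge k_n\}$, with $k_n\to\infty$. For $m\ne0$, let $\tilde y_n$ have Fourier coefficients $\hat y_n(k)/(p(k)-p(k+m)-\tau)$, so that $\|\tilde y_n\|\to0$. With $w_n=ce^{-itH}\tilde y_n$, we have
\[
\D(c\varphi_n)=w_n-e^{-itH}w_n(0)\to0 .
\]
For $c\bar\varphi_n$ the same computation has divisors $p(k)+p(m-k)+\tau$, up to sign, and these are large for every fixed $m$. This proves \eqref{claim}.

Part (i) follows from \eqref{claim}, from $\langle\D f(T),\varphi_n(T)\rangle=-i\iint f\bar\varphi_n$, and from $\|\varphi_n(t)\|=1$. For (ii), the function $\psi_n-\mu\varphi_n$ solves the equation of Lemma \ref{lem:stab}(i) with
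\[
r=\D\Big(\big(V-\textstyle\int_\T V\,dx\big)\mu\varphi_n+V'\bar\mu\bar\varphi_n\Big),
\]
which tends to zero by \eqref{claim}.
\end{proof}

\section{Forced trajectories of bounded mass}\label{sec:traj}

In this section we construct solutions of
\begin{equation}\label{forced}
i\partial_tv=Hv+\lambda|v|^2v+g,\qquad g\in L^2(0,T;L^2(\omega)),
\end{equation}
which the damping will later imitate. We use the following observability inequalities.

\begin{theorem}[{\cite[Sections 4 and 7]{CC}}]\label{thm:obs}
Let $a\in L^\infty(\T)$ be real, with $a^2$ bounded below by a positive constant on a nonempty open set. For $\lambda\in\R$ and $R>0$, there is $C$ such that the solutions of \eqref{damped} with $\|u_0\|\le R$ satisfy
\[
\|u_0\|^2\le C\int_0^1\|au(t)\|^2\,dt .
\]
The same inequality holds for $u=e^{-itH}u_0$.
\end{theorem}

\begin{lemma}\label{lem:null}
Given $\lambda$ and $R$, there are $T_1>0$ and a continuous map $v_0\mapsto g\in L^2(0,T_1;L^2(\omega))$, defined for $\|v_0\|\le R$, such that the solution of \eqref{forced} with $v(0)=v_0$ satisfies
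\[
v(T_1)=0,\qquad\|v(t)\|\le\|v_0\|\quad\text{for }0\le t\le T_1 .
\]
If $\lambda=0$, the map can be taken linear and $T_1$ independent of $R$.
\end{lemma}

\begin{proof}
By the last assertion of Theorem \ref{thm:obs} and duality, $g\mapsto\D g(1)$ maps $L^2(0,1;L^2(\omega))$ onto $L^2$. It therefore has a bounded linear right inverse. The implicit function theorem gives a $C^1$ map $y\mapsto g_y$, defined for $\|y\|\le\delta$ and vanishing at $0$, such that $g_y$ steers $y$ to $0$ in time $1$. After decreasing $\delta$, the trajectory is bounded by $C_0\|y\|$. The map is linear if $\lambda=0$.

Starting from $v_0$, first use $g=-i\one_\omega v$. By Theorem \ref{thm:obs} and \eqref{mass}, the norm is nonincreasing and is multiplied by at most a fixed factor less than one in each unit of time. After a time depending only on $\omega,\lambda,R$, it is at most $\min(\delta/R,1/C_0)\|v_0\|$. Then use the local control.
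\end{proof}

Equation \eqref{forced} is invariant under $(v,g)\mapsto(\bar v(T_1-t),\bar g(T_1-t))$. Hence $0$ can also be steered to any $v_1$ with $\|v_1\|\le R$, in time $T_1$ and with $\|v(t)\|\le\|v_1\|$. The force is continuous in $v_1$, and linear if $\lambda=0$.

We next replace the force by impulses supported in $\omega$.

\begin{lemma}\label{lem:imp}
Let $v$ solve \eqref{forced} on $[0,T]$. For $\tau=T/m$ define
\[
v^0=v(0),\qquad v^j=S_\tau v^{j-1}-i\int_{(j-1)\tau}^{j\tau}g\,dt\quad(1\le j\le m).
\]
Then $\max_j\|v^j-v(j\tau)\|\to0$ as $m\to\infty$, uniformly on compact sets of $(v(0),g)$.
\end{lemma}

\begin{proof}
The function $v$ solves \eqref{inteq} with $\alpha=0$ and $r=e^{-itH}v(0)+\D g$. The function equal to $S_{t-j\tau}v^j$ for $j\tau\le t<(j+1)\tau$ solves it with
\[
r_m=e^{-itH}v(0)-i\sum_{1\le j\le t/\tau}e^{-i(t-j\tau)H}\int_{(j-1)\tau}^{j\tau}g\,ds .
\]
The linear maps $g\mapsto r_m-r$ are uniformly bounded from $L^1_tL^2_x$ to $Y_T$. For smooth $g$ we have $\sup_t\|r_m-r\|_{H^1}=O(1/m)$. Thus $r_m\to r$ in $Y_T$, uniformly on compact sets, and Lemma \ref{lem:stab}(ii) applies.
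\end{proof}

\section{Local controllability}\label{sec:loc}

Here we show that the states which a weak damping steers exactly to a given target include a graph of finite codimension.

\begin{proposition}\label{prop:loc}
Let $u_1\in L^2\setminus\{0\}$ and $\delta>0$. There are $u_*\in L^2$ with $\|u_*\|\le e^\delta\|u_1\|$, a finite dimensional subspace $E\subset L^2$, and a continuous map $\Gamma$ from a neighborhood of $0$ in $E^\perp$ to $E$, with $\Gamma(0)=0$, such that every state
\[
u_*+y+\Gamma(y)
\]
is steered to $u_1$ in time $1$ by a damping.
\end{proposition}

\begin{proof}
Let $X=L^\infty(\omega\times(0,1);\R)$. For $h\in X$, solve \eqref{general} backwards from $u(1)=u_1$, with $g=0$ and $\alpha=\delta(\one_\omega+h)$, and set $\Psi(h)=u(0)$. The map $\Psi$ is $C^1$, and $\alpha$ is the square of a damping when $\|h\|_X\le1$. Let $u$ now denote the solution for $h=0$, and put $u_*=\Psi(0)$. Then $\|u_*\|\le e^\delta\|u_1\|$ by \eqref{mass}.

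\vspace{0.2cm}
\noindent\textit{\textbf{Step 1.} The linearized problem.}
We have $\Psi'(0)h=v(0)$, where
\[
i\partial_tv=Hv+(2\lambda|u|^2-i\delta\one_\omega)v+\lambda u^2\bar v-i\delta hu,\qquad v(1)=0 .
\]
Let $\psi$ solve the adjoint problem for the real scalar product,
\[
i\partial_t\psi=H\psi+(2\lambda|u|^2+i\delta\one_\omega)\psi-\lambda u^2\bar\psi,\qquad\psi(0)=y .
\]
Then $\frac d{dt}\re\langle v,\psi\rangle=-\delta\re\langle hu,\psi\rangle$, and hence
\begin{equation}\label{dual}
\re\langle\Psi'(0)h,y\rangle=\delta\int_0^1\!\int_\omega h\,\re(\bar u\psi)\,dx\,dt .
\end{equation}
Let $E_n$ be the space of trigonometric polynomials of degree at most $n$. We claim that, for some $n\ge1$,
\begin{equation}\label{L1obs}
\|\re(\bar u\psi)\|_{L^1(\omega\times(0,1))}\ge\tfrac1n\|y\|\qquad\text{for all }y\in E_n^\perp .
\end{equation}
Otherwise there are unit vectors $y_n\rightharpoonup0$ for which the left side tends to zero. By Theorem \ref{thm:obs}, $u$ does not vanish identically on $\omega\times(0,1)$. Choose a subset $B$ of $\omega\times(0,1)$, of positive measure, on which $u$ is bounded and nonzero.

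With the notation of Lemma \ref{lem:high}, the functions $\rho_n=\re(\bar u\mu\varphi_n)$ tend to zero in $L^1(B)$. They are bounded in $L^4(B)$, so they tend to zero in $L^2(B)$. On the other hand, Lemma \ref{lem:high}(i) gives
\[
2\iint_B\rho_n^2=\iint_B|u\mu|^2|\varphi_n|^2+\re\iint_B(\bar u\mu)^2\varphi_n^2\longrightarrow\iint_B|u\mu|^2>0 .
\]
This contradiction proves \eqref{L1obs}.

\vspace{0.2cm}
\noindent\textit{\textbf{Step 2.} The nonlinear problem.}
Let $E=E_n$, let $P$ be the orthogonal projection onto $E$, and put $\Phi(h)=(1-P)(\Psi(h)-u_*)$. By \eqref{dual} and \eqref{L1obs}, the adjoint of $\Phi'(0):X\to E^\perp$ is bounded below, so $\Phi'(0)$ is onto. By the Bartle--Graves theorem \cite{BaGr}, a bounded linear surjection between Banach spaces has a continuous, possibly nonlinear, right inverse $\sigma$ with $\|\sigma(y)\|_X\le C\|y\|$.

For $h,h'$ in a small ball about $0$ we have
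\[
\|\Phi(h')-\Phi(h)-\Phi'(0)(h'-h)\|\le(2C)^{-1}\|h'-h\|_X .
\]
For small $y\in E^\perp$, define $h_0=0$ and $h_{m+1}=h_m+\sigma(y-\Phi(h_m))$. By induction, $\|y-\Phi(h_m)\|\le2^{-m}\|y\|$ and $\|h_m\|_X\le2C\|y\|$. Thus $h_m$ converges uniformly to a continuous function $h(y)$ with $h(0)=0$, $\|h(y)\|_X\le1$ and $\Phi(h(y))=y$. Take $\Gamma(y)=P(\Psi(h(y))-u_*)$. Then $\Psi(h(y))=u_*+y+\Gamma(y)$, as required.
\end{proof}

\section{Oscillating dampings}\label{sec:osc}

\subsection{The extended system}
Let
\[
\EE=L^2(\T)\oplus\ell^2,\qquad\LL=L^2(\omega)\oplus\ell^2,
\]
and write $|z|$ for the norm of $\ell^2$. We identify $(u,z)\in\EE$ with the function $u(x)+\sum_{j\ge1}z_je^{i\theta_j}$ in $L^2(\T\times\T^{\mathbb N})$. The orthogonal projection onto $\EE$ is
\begin{equation}\label{Pi}
\Pi\Big(\sum_\nu c_\nu(x)e^{i\nu\cdot\theta}\Big)=c_0(x)+\sum_j\Big(\int_\T c_{\be_j}\,dx\Big)e^{i\theta_j}.
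\end{equation}
We use the same formula for finite sums with integrable coefficients.

If $w=(u,z)$, with $u\in L^4$ and $z$ finitely supported, expanding the product gives
\[
\Pi(|w|^2w)=\Big((|u|^2+2|z|^2)u,\ \big((2\|u\|^2+2|z|^2-|z_j|^2)z_j\big)_j\Big).
\]
The flow of $i\partial_tw=(Hu,0)+\lambda\Pi(|w|^2w)$ is therefore
\begin{equation}\label{flight}
\Theta_t(u,z)=\Big(e^{-2i\lambda|z|^2t}S_tu,\ \big(e^{-i\lambda(2\|u\|^2+2|z|^2-|z_j|^2)t}z_j\big)_j\Big).
\end{equation}
This formula defines a continuous map $\R\times\EE\to\EE$, which preserves $\|u\|$ and each $|z_j|$.

A \emph{profile} is a nonnegative function $A(x,\theta)$ which is a trigonometric polynomial in finitely many $\theta_j$, with coefficients in $L^\infty(\omega)$ extended by zero. It defines a bounded nonnegative operator $\bA w=\Pi(Aw)$ on $\EE$. This operator vanishes on $L^2(\T\setminus\omega)$ and leaves $\LL$ invariant.

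Our constructions must depend continuously on a parameter $\xi$ in a compact metric space $\Xi$, which may be a point. A \emph{family} is a continuous map on $\Xi$, and we often omit $\xi$. For profiles, this means that the set of exponents is fixed and the coefficients are continuous in $L^\infty$. For dampings, it means that $a^2$ is continuous in $L^\infty$.

We call a family of operators on $\LL$ \emph{admissible} if it is a limit in operator norm, uniformly in $\xi$, of products
\[
e^{-\bA_m}\cdots e^{-\bA_1},
\]
where the $A_l$ are families of profiles. Admissible families consist of contractions and are stable under products and uniform limits. We extend them to $\EE$ by the identity on $L^2(\T\setminus\omega)$.

\subsection{Admissible operators}
The next lemma is the main step of the construction.

\begin{lemma}\label{lem:proj}
Let $f_1,\dots,f_d$ be families in $L^2(\omega)$ and let $z^1,\dots,z^d\in\ell^2$ be independent of $\xi$. Assume that the vectors $(f_l,z^l)$ are linearly independent for every $\xi$. Then the orthogonal projection of $\LL$ onto their span is admissible.
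\end{lemma}

\begin{proof}
It suffices to prove this after uniformly small changes of the vectors. We may thus assume that the $z^l$ are supported in $\{1,\dots,N_0\}$. Projecting onto a finite dimensional space of bounded functions, we may also assume that the $f_l$ are families in $L^\infty(\omega)$. We write $F\cdot z=\sum_{j\le N}F_jz_j$, with $N$ chosen below.

\vspace{0.2cm}
\noindent\textit{\textbf{Step 1.} Reduction to $f_l=F\cdot z^l$ with $|F_j|=1$.}
For $\zeta=s+it$ in the closed unit disc, the four numbers
\[
\tfrac s2\pm i\sqrt{1-s^2/4},\qquad\tfrac{it}2\pm\sqrt{1-t^2/4}
\]
have modulus one, are continuous in $\zeta$, and add up to $\zeta$. Call them $\sigma_1(\zeta),\dots,\sigma_4(\zeta)$. Let $s_l=\sum_jz_j^l$ and choose $M>\sup_{l,\xi}\|f_l-s_l\|_{L^\infty(\omega)}$.

Let $N=N_0+4Kd$, and divide $\{N_0+1,\dots,N\}$ into blocks $B_1,\dots,B_d$ of $4K$ indices each. Put $F_j=1$ for $j\le N_0$. As $j$ runs over $B_l$, let $F_j$ run $K$ times through the four functions $\sigma_k((f_l-s_l)/M)$. Then
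\[
F\cdot\Big(z^l+\frac MK\one_{B_l}\Big)=f_l\ \text{ on }\omega,\qquad\Big|\frac MK\one_{B_l}\Big|=\frac{2M}{\sqrt K}.
\]
Taking $K$ large and modifying the $z^l$ accordingly, we reduce to a subspace
\begin{equation}\label{graph}
\{(F\cdot z,z):z\in Z\}.
\end{equation}
Here $Z\subset\C^N$ is a subspace independent of $\xi$, and the $F_j$ are families of unimodular functions in $L^\infty(\omega)$.

\vspace{0.2cm}
\noindent\textit{\textbf{Step 2.} Profiles concentrated on a graph.}
Let $O\subset\omega$ be measurable, and let $F'$ be any family of $N$ unimodular functions on $O$. Write $-F'_j=e^{i\vartheta_j}$ and let $\mathcal K_L$ be the Fej\'er kernel of degree $L$, whose first Fourier coefficient is $\varrho=L/(L+1)$. Then
\[
A(x,\theta)=\one_O(x)\prod_{j\le N}\mathcal K_L(\theta_j-\vartheta_j(x))
\]
is a family of profiles, because its coefficients are monomials in the $F'_j$ and their conjugates. Integration in $\theta$ gives, for $w=(u,z)$,
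\[
\langle\bA w,w\rangle=\int_O|u-\varrho F'\cdot z|^2dx+|O|(1-\varrho^2)\sum_{j\le N}|z_j|^2+|O|\sum_{j>N}|z_j|^2 .
\]
As $L\to\infty$, the operator $\bA$ converges in norm, uniformly in $\xi$, to the operator $\bB(O,F')$ with quadratic form
\[
\int_O|u-F'\cdot z|^2dx+|O|\sum_{j>N}|z_j|^2 .
\]
Consequently $e^{-s\bB}$ is admissible whenever $s\ge0$ and $\bB$ is a finite sum of such operators.

\vspace{0.2cm}
\noindent\textit{\textbf{Step 3.} Choice of the kernel.}
Describe $Z$ by equations $c^r\cdot z=0$, $1\le r\le N-d$, with $|c^r_j|\le2$. We can write $c^r=F^{r,+}-F^{r,-}$, where $F^{r,\pm}$ are constant vectors with unimodular entries. Partition $\omega$ into sets $O_0,\dots,O_{N-d}$ of positive measure, and consider on $\LL$ the operator
\[
\bB=\bB(O_0,F)+\sum_{r\ge1}\big(\bB(O_r,F^{r,+})+\bB(O_r,F^{r,-})\big).
\]
Its kernel consists of the pairs $(u,z)$ with $z\in Z$, $u=F\cdot z$ on $O_0$, and $u=F^{r,+}\cdot z$ on $O_r$ for $r\ge1$. The orthogonal projection $Q$ onto this kernel is continuous in $\xi$.

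The operator $\bB$ differs by a finite rank operator from one which is bounded below by a positive constant. Hence $0$ is isolated in its spectrum, and $\|e^{-s\bB}-Q\|$ decreases to $0$ as $s\to\infty$. By Dini's theorem the convergence is uniform in $\xi$, so $Q$ is admissible. Finally, as $|\omega\setminus O_0|\to0$, the projection $Q$ converges uniformly to the projection onto \eqref{graph}.
\end{proof}

We now use projections to transport states.

\begin{lemma}\label{lem:move}
Let $X,X':\C^d\to\LL$ be linear maps, independent of $\xi$, with $X^*X=X'^*X'$. There is an admissible operator $G$ with $GX=X'$.
\end{lemma}

\begin{proof}
By polar decomposition, $X'=J_1J_0^*X$ for some isometries $J_0,J_1:\C^d\to\LL$. We show that $J_1J_0^*$ is admissible. Passing through a third isometry, we may assume that their ranges are orthogonal. Then $J(s)=J_0\cos s+J_1\sin s$ is an isometry and $J(s')^*J(s)=\cos(s'-s)$. The projections $J(s)J(s)^*$ are admissible by Lemma \ref{lem:proj}. Their ordered product over $s=j\pi/2m$, $0\le j\le m$, is $\cos^m(\pi/2m)J_1J_0^*$, which tends to $J_1J_0^*$.
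\end{proof}

\begin{lemma}\label{lem:res}
Let $f,f'$ be families in $L^2(\omega)$ and $\zeta$ a family in $\C\setminus\{0\}$. Assume that $\|f'\|^2<M:=\|f\|^2+|\zeta|^2$ for every $\xi$. There are an admissible family $G$ and a family $\zeta'$ such that
\[
G(f,\zeta\be_1)=(f',\zeta'\be_1),\qquad\|f'\|^2+|\zeta'|^2=M .
\]
\end{lemma}

\begin{proof}
For $0\le s\le1$ let $f_s=(1-s)f+sf'$, so that $\|f_s\|^2<M$. Set
\[
\zeta_s=\zeta\exp\Big(-\int_0^s\frac{\langle f'-f,f_r\rangle}{M-\|f_r\|^2}\,dr\Big),\qquad w_s=(f_s,\zeta_s\be_1).
\]
Then $|\zeta_s|^2=M-\|f_s\|^2$ and $\langle\partial_sw_s,w_s\rangle=0$. It follows that $\langle w_s,w_{s+h}\rangle=M+O(h^2)$, uniformly in $s$ and $\xi$. The line $\C w_s$ is spanned by $(f_s/\zeta_s,\be_1)$, so the projection onto it is admissible. The ordered product of these projections over $s=j/m$, $0\le j\le m$, is
\[
\big(1+O(1/m)\big)M^{-1}\langle\,\cdot\,,w_0\rangle w_1 .
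\]
Its limit is the required $G$, with $\zeta'=\zeta_1$.
\end{proof}

\subsection{Averaging}
We return to equation \eqref{damped}.

\begin{proposition}\label{prop:real}
Let $G_0,\dots,G_m$ be admissible families, and let $\tau_1,\dots,\tau_m\ge0$ have sum $T>0$. Let $\mathcal W_\xi(u_0)\in L^2$ be the first component of
\begin{equation}\label{word}
G_m\Theta_{\tau_m}G_{m-1}\cdots G_1\Theta_{\tau_1}G_0(u_0,0).
\end{equation}
For every compact set $K\subset L^2$ and every $\eps>0$, there is a family of dampings on $(0,T)$ such that the solutions of \eqref{damped} satisfy
\[
\|u(T)-\mathcal W_\xi(u_0)\|\le\eps\qquad\text{for all }\xi\in\Xi,\ u_0\in K .
\]
\end{proposition}

\begin{proof}
All limits below are uniform on $\Xi\times K$. First compose $G_m$ with the projection of $\LL$ onto a large finite dimensional subspace of $L^2(\omega)$. This is admissible, removes the second component of \eqref{word}, and changes the first as little as we wish. Next approximate each $G_l$ by a product of exponentials, inserting times $\tau_l=0$ between the factors. By the continuity of $\Theta$, we are reduced to the case in which $G_l=e^{-\bA_l}$ and the second component of \eqref{word} has norm at most $\eps/2$. Choose $N$ such that all the profiles depend only on $\theta_1,\dots,\theta_N$.

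For small $\eta>0$, divide $[0,T]$ into consecutive intervals $I_0,J_1,I_1,\dots,J_m,I_m$ with
\[
|I_l|=\eta,\qquad|J_l|=\big(1-(m+1)\eta/T\big)\tau_l,
\]
and let $I=\bigcup I_l$. Let $w(t)=(v(t),z(t))$ start at $(u_0,0)$, follow $\Theta$ on each $J_l$, and solve the linear equation
\[
i\partial_tw=(Hv,0)-i\eta^{-1}\bA_lw\qquad\text{on }I_l .
\]
Then $\|w(t)\|\le\|u_0\|$ and $z_j=0$ for $j>N$. The evolution across $I_l$ is $\exp(-i\eta(H\oplus0)-\bA_l)$, which tends strongly to $e^{-\bA_l}$ by Duhamel's formula. Hence $w(T)$ tends to \eqref{word} as $\eta\to0$.

With the phases \eqref{phases}, define
\[
a_n^2(x,t)=\eta^{-1}\sum_l\one_{I_l}(t)A_l(x,\phi(x,t)),\qquad v_n=v+\sum_{j\le N}z_je^{i\phi_j}.
\]
The $a_n$ are families of dampings. We have
\begin{equation}\label{unif}
\|a_n^2\|_{L^1_tL^\infty_x}\le C,\qquad\|v_n\|_{Y_T}\le C,\qquad\|v_n\|_{L^4(\T\times I)}\le C\eta^{3/16},
\end{equation}
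with $C$ independent of $n$ and $\eta$. The first bound is immediate. For the others, note that $|v_n|\le|v|+\sqrt N|z|$. On $J_l$ the function $v$ solves \eqref{4nls} up to a phase. On $I_l$ it solves the free equation with a source bounded in $L^1_tL^2_x$, and \eqref{L4} applies.

Since the $e^{i\phi_j}$ are free solutions, $(i\partial_t-H)v_n$ is the value at $\theta=\phi$ of $\lambda\Pi(|w|^2w)$ on $J_l$, and of $-i\eta^{-1}\Pi(A_lw)$ on $I_l$. Therefore
\[
(i\partial_t-H)v_n-\lambda|v_n|^2v_n+ia_n^2v_n=\sum_\nu c_\nu e^{i\nu\cdot\phi}-\lambda\one_I|v_n|^2v_n,
\]
where $\sum c_\nu e^{i\nu\cdot\theta}$ equals $-\lambda(1-\Pi)(|w|^2w)$ on $J_l$ and $i\eta^{-1}(1-\Pi)(A_lw)$ on $I_l$. This sum is finite. Its coefficients do not depend on $n$, and are continuous functions of $(\xi,u_0)$ with values in $L^{4/3}_{x,t}$. By \eqref{Pi}, $c_0=0$ and each $c_{\be_j}$ has zero mean in $x$.

By Lemma \ref{lem:osc} and \eqref{unif}, the function $v_n$ thus solves \eqref{inteq} with $\alpha=a_n^2$ and a term $r_n$ satisfying
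\[
\limsup_{n\to\infty}\|r_n-e^{-itH}u_0\|_{Y_T}\le C\eta^{9/16}.
\]
Let $u_n$ solve \eqref{damped} with damping $a_n$. By \eqref{unif}, Lemma \ref{lem:stab}(ii) applies with constants independent of $n$ and $\eta$. For small $\eta$ it gives $\limsup_n\|u_n-v_n\|_{Y_T}\le C\eta^{9/16}$. Since $\|v_n(T)-v(T)\|=|z(T)|$, it remains to choose first $\eta$ small and then $n$ large.
\end{proof}

\section{Controllability: Global results}\label{sec:glob}

\subsection{Proof of Theorem \ref{thm:exact}}
Let $T_1$ be given by Lemma \ref{lem:null}. We first prove approximate controllability with a parameter.

\begin{proposition}\label{prop:approx}
Let $T\ge2T_1+1$ and $0<\|u_0\|\le R$. Let $y_\xi$ be a family in $L^2$ with $\|y_\xi\|<\|u_0\|$. For every $\eps>0$ there is a family of dampings such that the solutions of \eqref{damped} satisfy $\|u(T)-y_\xi\|\le\eps$.
\end{proposition}

\begin{proof}
Put $M=\|u_0\|^2$. There is $t_0\in[0,1]$ with $\one_\omega S_{t_0}u_0\ne0$. Otherwise $S_tu_0$ would solve \eqref{damped} with $a=\one_\omega$ and contradict Theorem \ref{thm:obs}. By Lemma \ref{lem:move}, an admissible operator maps $\Theta_{t_0}(u_0,0)$ to
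\[
(v_0,\zeta^0\be_1),\qquad v_0=\one_{\T\setminus\omega}S_{t_0}u_0,\qquad|\zeta^0|^2=M-\|v_0\|^2>0 .
\]

Let $T'=T-t_0\ge2T_1$. Section \ref{sec:traj} provides a family of solutions $v$ of \eqref{forced} on $[0,T']$ which go from $v_0$ to $0$, rest there, and then go to $y_\xi$. They satisfy $\sup_{t,\xi}\|v(t)\|^2<M$. Set
\[
\beta=2\lambda\int_0^{T'}\big(M-\|v(t)\|^2\big)\,dt .
\]
Multiply $v$ and its force by $e^{i\beta}$ on the last part of the trajectory, which starts at $0$. This gives a family of solutions with the same norms and with $v(T')=e^{i\beta}y_\xi$.

Let $v^j$ be the discrete trajectory of Lemma \ref{lem:imp}, with $\tau=T'/m$. For large $m$ we have $\|v^j\|^2<M$ for all $j$ and $\xi$. Put $\beta^j=2\lambda\tau\sum_{l<j}(M-\|v^l\|^2)$. We construct inductively families
\[
w^j=(e^{-i\beta^j}v^j,\zeta^j\be_1),\qquad\|w^j\|^2=M,
\]
and admissible families $G_j$ with $w^j=G_j\Theta_\tau w^{j-1}$. By \eqref{flight}, the first component of $\Theta_\tau w^{j-1}$ is $e^{-i\beta^j}S_\tau v^{j-1}$, which agrees with $e^{-i\beta^j}v^j$ outside $\omega$. The second component is a nonzero multiple of $\be_1$. Since $\|v^j\|^2<M$, Lemma \ref{lem:res}, applied to the components in $\LL$, provides $G_j$ and $\zeta^j$.

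As $m\to\infty$, we have $\beta^m\to\beta$ and $v^m\to e^{i\beta}y_\xi$, uniformly in $\xi$. The first component of $w^m$ therefore tends to $y_\xi$. Proposition \ref{prop:real} completes the proof.
\end{proof}

Now let $T\ge T_0:=2T_1+2$ and $0<\|u_1\|<\|u_0\|\le R$. Choose $\delta>0$ with $e^\delta\|u_1\|<\|u_0\|$, and take $u_*$, $E$ and $\Gamma$ from Proposition \ref{prop:loc}. Let $P$ be the orthogonal projection onto $E$. Let $\Xi$ be a closed ball about $0$ in $E$, of positive radius less than $\|u_0\|-\|u_*\|$.

Apply Proposition \ref{prop:approx} in time $T-1$, with $y_\xi=u_*+\xi$. We obtain a family of dampings for which
\[
u(T-1)=u_*+\xi+e(\xi),\qquad\|e(\xi)\|\le\eps,
\]
and $e$ is continuous. For small $\eps$, the map
\[
\xi\longmapsto\Gamma\big((1-P)e(\xi)\big)-Pe(\xi)
\]
is well defined and continuous from $\Xi$ to $\Xi$. It has a fixed point by Brouwer's theorem. At this point $u(T-1)=u_*+y+\Gamma(y)$, with $y=(1-P)e(\xi)$. Proposition \ref{prop:loc} gives a damping on $(T-1,T)$ which brings this state exactly to $u_1$.

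Conversely, \eqref{mass} gives $e^{-T\|a\|_\infty^2}\|u_0\|\le\|u(T)\|\le\|u_0\|$ for every damping, so $u(T)\ne0$. If $\|u(T)\|=\|u_0\|$, then $au=0$ and $u(T)=S_Tu_0$. \qed

\subsection{Proof of Theorem \ref{thm:lin}}
Here $\lambda=0$, so that $\Theta_t=e^{-itH}\oplus1$ is linear and unitary. Let $T_1$ be as in Lemma \ref{lem:null}, and put $T_*=2T_1+1$.

It suffices to use bounded dampings. Indeed, any damping $a$ is the almost everywhere limit of uniformly bounded real $a_k\in C_0^\infty(\omega\times(0,T))$. Lemma \ref{lem:stab}(i) and \eqref{duh} give $\|U_{a_k}(T)-U_a(T)\|\le C\|a_k^2-a^2\|_{L^2_{x,t}}\to0$.

\vspace{0.2cm}
\noindent\textit{\textbf{Step 1.} Strong approximation, for $T\ge2T_1$.}
Let $X^0:\C^d\to L^2$ be an isometry. By Section \ref{sec:traj}, there are linear maps $X(t):\C^d\to L^2$, whose columns solve \eqref{forced}, with
\[
X(0)=X^0,\qquad X(T)=GX^0,\qquad\|X(t)\|\le1 .
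\]
Discretize the columns by Lemma \ref{lem:imp}, obtaining maps $X^0,\dots,X^m$. Then $X^m\to GX^0$ and $\kappa:=(\max_j\|X^j\|)^{-1}\to1$ as $m\to\infty$. Viewing $\C^d$ as a subspace of $\ell^2$, define isometries $\C^d\to\EE$ by
\[
\tilde X^j=\big(\kappa X^j,\ (1-\kappa^2(X^j)^*X^j)^{1/2}\big).
\]
The isometries $\Theta_\tau\tilde X^{j-1}$ and $\tilde X^j$ have the same component in $L^2(\T\setminus\omega)$. Their components in $\LL$ therefore have the same Gram matrix. Lemma \ref{lem:move} gives an admissible $G_j$ with $\tilde X^j=G_j\Theta_\tau\tilde X^{j-1}$.

The product $G_m\Theta_\tau\cdots G_1\Theta_\tau$ is a linear contraction, and $\tilde X^0\to(X^0,0)$. Hence the first component of its composition with $(X^0,0)$ tends to $GX^0$. By Proposition \ref{prop:real}, $\|(U_a(T)-G)X^0\|$ can be made arbitrarily small. Since $X^0$ is arbitrary and $\|U_a(T)\|\le1$, the strong approximation follows.

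\vspace{0.2cm}
\noindent\textit{\textbf{Step 2.} Norm approximation, for $T\ge T_*$.}
Let $G$ be compact and $\eps>0$. Choose an interval $O\subset\omega$ so short that $\|\one_OG^*\|\le\eps$, and then $s$ so large that $e^{-s|O|}\le\eps$. The damping with $a^2=s\eta^{-1}\one_O$, acting for a time $\eta$, has propagator $U_1=e^{-i\eta H-s\one_O}$. As $\eta\to0$, the adjoint $U_1^*$ tends strongly to $e^{-s\one_O}$. We can thus fix $\eta\le1$ with $\|GU_1-G\|\le2\eps$.

By Lemma \ref{lem:high}(ii), $U_1=e^{-s|O|}e^{-i\eta H}+K$ with $K$ compact. Step 1 provides a damped propagator $U_2$, in time $T-\eta$, with $\|(U_2-G)K\|\le\eps$. Then
\[
\|U_2U_1-G\|\le\|(U_2-G)U_1\|+\|GU_1-G\|\le5\eps,
\]
and $U_2U_1$ is the propagator of the concatenated damping. \qed

\section{Stabilization: Global result}\label{sec:stab}

\subsection{Proof of Theorem \ref{thm:stab}(i)}
Differentiating the flow at $u_0=0$, we see that \eqref{decay} implies $\|U_a(t)\|\le Ce^{-\gamma t}$. It is therefore enough to find an eigenvalue of $H-ia^2$ whose imaginary part is bounded in terms of $\omega$ alone.

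Let $K=(H+1)^{-1/2}$ and
\[
B=(H+1-ia^2)^{-1}=K(1-iKa^2K)^{-1}K .
\]
The middle factor is a contraction, so the singular values satisfy $s_{2j}(B)\le s_{2j-1}(B)\le s_j(K)^2$. In particular $B$ is of trace class. Let $\mu_j$ be its eigenvalues, counted with algebraic multiplicity. We use Weyl's inequality $\sum|\mu_j|^{1/2}\le\sum s_j(B)^{1/2}$ and Lidskii's identity $\sum\mu_j=\operatorname{tr}B$, see \cite{Simon}. The first gives
\[
\sum_j|\mu_j|^{1/2}\le C_1:=2\sum_{k\in\Z}(1+p(k))^{-1/2}<\infty .
\]

For every $f\in L^2$ we have $\re\langle Bf,f\rangle=\langle(H+1)Bf,Bf\rangle\ge0$. Fix $\chi\in C_0^\infty(\T\setminus\overline\omega)$ such that $f=(H+1)\chi$ has norm one. Since $a\chi=0$, we have $Bf=\chi$. Computing the trace in an orthonormal basis which contains $f$, we find
\[
\|\chi\|^2\le\re\operatorname{tr}B\le\sum_j|\mu_j|\le C_1\max_j|\mu_j|^{1/2}.
\]
Thus $H-ia^2$ has an eigenvalue $z=\mu_j^{-1}-1$ with $|\im z|\le\gamma_*:=C_1^2\|\chi\|^{-4}$. The corresponding solution shows that $\|U_a(t)\|\ge e^{-\gamma_*t}$, and so $\gamma\le\gamma_*$. \qed

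\subsection{Proof of Theorem \ref{thm:stab}(ii)}
Let $T_\sharp=T_*+3$. Fix real functions $a_0\in C_0^\infty(\omega)\setminus\{0\}$ and $\varphi\in C_0^\infty(0,3)$, with $\varphi=1$ on $[1,2]$. On $[0,3]$ take $a=\varphi(t)a_0(x)$. On $[3,T_\sharp]$ use Theorem \ref{thm:lin} with $G=0$, choosing the damping so that
\[
\|U_a(T_\sharp)\|\le\tfrac12e^{-\gamma T_\sharp}.
\]
The periodic extension of $a$ is smooth and does not depend on $\lambda$ or $R$.

Let $\mathcal M$ be the map $u_0\mapsto u(T_\sharp)$ for \eqref{damped}. It is $C^1$, with $\mathcal M(0)=0$ and $\mathcal M'(0)=U_a(T_\sharp)$. Hence there is $\delta>0$ such that
\begin{equation}\label{small}
\|\mathcal M(v)\|\le e^{-\gamma T_\sharp}\|v\|\qquad\text{for }\|v\|\le\delta .
\end{equation}
Theorem \ref{thm:obs}, applied on $[1,2]$, and \eqref{mass} give $q<1$ such that $\|\mathcal M(v)\|\le q\|v\|$ for $\|v\|\le R$. Choose $k$ with $q^kR\le\delta$. After $k$ periods, every solution with $\|u_0\|\le R$ lies in the ball where \eqref{small} holds. Since the norm never increases, \eqref{decay} follows with $C=e^{\gamma(k+1)T_\sharp}$. \qed

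\begin{thebibliography}{99}

\bibitem{AS} Agrachev, A.A., Sarychev, A.V. (2005). Navier--Stokes equations: controllability by means of low modes forcing. \textit{J. Math. Fluid Mech.} 7:108--152.

\bibitem{AV} Aharonov, Y., Vardi, M. (1980). Meaning of an individual ``Feynman path''. \textit{Phys. Rev. D} 21:2235--2240.

\bibitem{BaGr} Bartle, R.G., Graves, L.M. (1952). Mappings between function spaces. \textit{Trans. Amer. Math. Soc.} 72:400--413.

\bibitem{BL} Beauchard, K., Laurent, C. (2010). Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control. \textit{J. Math. Pures Appl.} 94:520--554.

\bibitem{BCCS} Boscain, U., Caponigro, M., Chambrion, T., Sigalotti, M. (2012). A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule. \textit{Comm. Math. Phys.} 311:423--455.

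\bibitem{BDR} Buffe, R., Duca, A., Robert, T. (2026). Low-regularity evolution and control for the nonlinear Schr\"odinger equation with singular bilinear interactions. arXiv:2611.33122.

\bibitem{BG} Burgarth, D., Giovannetti, V. (2007). Full control by locally induced relaxation. \textit{Phys. Rev. Lett.} 99:100501.

\bibitem{CC} Capistrano-Filho, R.A., Cavalcante, M. (2021). Stabilization and control for the biharmonic Schr\"odinger equation. \textit{Appl. Math. Optim.} 84:103--144. arXiv:1807.05264.

\bibitem{CDS} Carles, R., Dumas, E., Sparber, C. (2010). Multiphase weakly nonlinear geometric optics for Schr\"odinger equations. \textit{SIAM J. Math. Anal.} 42:489--518.

\bibitem{CK} Christ, M., Kiselev, A. (2001). Maximal functions associated to filtrations. \textit{J. Funct. Anal.} 179:409--425.

\bibitem{DGL} Dehman, B., G\'erard, P., Lebeau, G. (2006). Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface. \textit{Math. Z.} 254:729--749.

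\bibitem{GGH} Ghisi, M., Gobbino, M., Haraux, A. (2016). The remarkable effectiveness of time-dependent damping terms for second order evolution equations. \textit{SIAM J. Control Optim.} 54:1266--1294.

\bibitem{Karpman} Karpman, V.I. (1996). Stabilization of soliton instabilities by higher-order dispersion: fourth order nonlinear Schr\"odinger-type equations. \textit{Phys. Rev. E} 53:1336--1339.

\bibitem{KarSha} Karpman, V.I., Shagalov, A.G. (2000). Stability of solitons described by nonlinear Schr\"odinger-type equations with higher-order dispersion. \textit{Physica D} 144:194--210.

\bibitem{Komornik} Komornik, V. (1997). Rapid boundary stabilization of linear distributed systems. \textit{SIAM J. Control Optim.} 35:1591--1613.

\bibitem{Laurent} Laurent, C. (2010). Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval. \textit{ESAIM Control Optim. Calc. Var.} 16:356--379.

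\bibitem{LRZ} Laurent, C., Rosier, L., Zhang, B.-Y. (2010). Control and stabilization of the Korteweg--de Vries equation on a periodic domain. \textit{Comm. Partial Differential Equations} 35:707--744.

\bibitem{LM} Le Balc'h, K., Martin, J. (2023). Global stabilization of the cubic defocusing nonlinear Schr\"odinger equation on the torus. arXiv:2310.10805.

\bibitem{Nersesyan} Nersesyan, V. (2026). Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls. arXiv:2611.29575.

\bibitem{NX} Niu, J., Xiang, S. (2026). Small-time global controllability of NLS on torus with localized internal control. arXiv:2612.33071.

\bibitem{OT} Oh, T., Tzvetkov, N. (2017). Quasi-invariant Gaussian measures for the cubic fourth order nonlinear Schr\"odinger equation. \textit{Probab. Theory Relat. Fields} 169:1121--1168.

\bibitem{Simon} Simon, B. (2005). \textit{Trace Ideals and Their Applications}, 2nd ed. Providence, RI: American Mathematical Society.

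\bibitem{Slemrod} Slemrod, M. (1974). A note on complete controllability and stabilizability for linear control systems in Hilbert space. \textit{SIAM J. Control} 12:500--508.

\bibitem{SZZ} Song, Y., Zheng, J., Zhou, R. (2025). Control and stabilization problem for a class of fourth-order nonlinear Schr\"odinger equation on boundaryless compact manifold. arXiv:2511.19890.

\end{thebibliography}
\end{document}
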